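# Correlation Clustering and Multicut in Graphs Excluding a Signed Minor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of disagreements in a weighted graph $G$ whose edges are labelled $\langle+\rangle$ or $\langle-\rangle$. Let $h(G)$ be the least $t\ge2$ such that $G$ does not contain $t$ disjoint vertex sets, each connected by $\langle+\rangle$ edges, with both a $\langle+\rangle$ edge and a $\langle-\rangle$ edge between every two. We prove that for *every* labelled graph $G$, the integrality gap of the standard linear program, maximized over edge weights, is $\Theta(\log h(G))$. We also give a randomized polynomial-time $O(\log h(G))$-approximation algorithm.

Equivalently, we determine up to a universal constant the worst max-flow min-multicut gap that a given supply graph and demand graph can produce. The known bounds in terms of the number of vertices, the number of demands, and an excluded minor of the supply graph are special cases. It follows that every minor-closed class of labelled graphs either contains all labelled graphs or admits a constant-factor approximation. The same method gives an $O(\log h)$ gap for vertex multicut and an $O(\sqrt{\log h\log k})$ flow-cut gap for $k$ concurrent demands.

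## 1 Introduction

In many clustering tasks the data consist of pairwise judgements: some pairs of objects are believed to belong together, some are believed to belong apart, and about the rest nothing is known. The *correlation-clustering problem* of Bansal, Blum, and Chawla [4] asks for a partition that contradicts the smallest total weight of judgements.

Demaine, Emanuel, Fiat, and Immorlica [11] and Charikar, Guruswami, and Wirth [7] gave an $O(\log n)$ approximation for general weighted graphs by rounding a linear program, and showed that its gap can be $\Omega(\log n)$. Demaine et al. also proved that the problem is equivalent to minimum multicut, and that the gap is constant on graphs excluding a fixed minor. Through multicut, the gap is also constant when there are boundedly many negative edges [14].

These results leave open what makes a given collection of judgements hard to round. Each of the two sufficient conditions inspects only one kind of edge. An instance can have a dense positive graph and many negative edges and still be easy, because the two kinds of edges barely interact. We show that a single measure of this interaction determines the gap.

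### 1.1 Our Contributions

Let $K_t^\pm$ be the graph on $t$ vertices with a positive and a negative edge between each pair. We take minors by deleting vertices and edges and by contracting *positive* edges. Then $h=h(G)$ is the least $t\ge2$ for which $K_t^\pm$ is not a minor of $G$.

**Theorem 1.1** *For every labelled graph $G$, the supremum over edge weights of the integrality gap of the correlation-clustering linear program is $\Theta(\log h(G))$. There is a randomized polynomial-time algorithm whose expected cost is $O(\log h(G))$ times the value of this program.*

All constants are absolute. The algorithm is not given $h$, and the polynomial bounding its running time does not depend on $h$. Table 1 lists our results, with $k$ denoting the number of negative edges, or demands.

| Problem | Upper bound on the gap | Lower bound for each $G$ |
|---|---|---|
| Correlation clustering | $O(\log h)$ | $\Omega(\log h)$, for some weights |
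| Edge multicut | $O(\log h)$ | $\Omega(\log h)$, for some capacities and subset of demands |
| Vertex multicut | $O(\log h)$ | |
| Concurrent flow | $O(\sqrt{\log h\log k})$ | |

Table 1: Results of this paper.

Region growing and its minor-free counterparts cut the graph into clusters of small diameter. That approach cannot prove Theorem 1.1, because the positive graph may be an expander even when $h=2$. Some of our clusters have unbounded diameter.

We find these clusters through a structural lemma. Near any large positive clique minor, deleting $h^{O(1)}$ vertices leaves a 2-connected block that both ends of any negative edge can enter only at one common vertex. As far as negative edges are concerned, this block acts as a single point. We run a decomposition designed for minor-free graphs, and whenever it runs into a clique minor we remove the corresponding block in one piece. This shrinks the boundary of everything that remains, so the decomposition can continue.

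### 1.2 Related Work

Table 2 shows earlier bounds on the gap and how each follows from ours. The bound of Conroy and Filtser [10] is the best known for minor-free graphs. It follows the bounds of [18, 26, 1] for such graphs and of [13, 12] for bounded treewidth.

| Hypothesis | Gap | Implied bound on $h$ |
|---|---|---|
| $n$ vertices [7, 11] | $O(\log n)$ | $n+1$ |
| $k$ negative edges [14] | $O(\log k)$ | $O(\sqrt k)$ |
| $q$ vertices cover the negative edges [17] | $O(\log q)$ | $q+2$ |
| No positive $K_{q,q}$ minor [26, 11] | $O(q^3)$ | $2q$ |
| Positive graph of treewidth $q$ [13] | $O(\log q)$ | $q+2$ |
| No positive $K_q$ minor [10] | $O(\log q)$ | $q$ |

Table 2: Earlier bounds for correlation clustering and multicut.

Lange [20] used the same minor order to study when the gap is exactly 1. Chekuri and Madan [9] used a different relaxation to approximate multicut when the demand graph has no large induced matching. Their result is incomparable with ours.

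For concurrent flow, the gap is $O(\log k)$ in general [3, 21]. With no $K_q$ minor in the supply graph it is $O(\sqrt{\log q\log k})$, by combining [19] with [10]; see also [24]. Our bound contains both. Recent preprints [23] give constant bounds for planar and bounded-treewidth supply graphs, which are stronger in those two cases.

We borrow several tools. The decomposition extends the cop decomposition [2, 1], and it uses a variant of the buffering of Chang et al. [6]. Sections 3.4 and 3.5 adapt arguments of Conroy and Filtser [10], which build on [12, 22]. We give these in full because their theorem does not apply to our graphs. Lemma 3.4 resembles in form a theorem of Geelen et al. [15] on odd minors, and its proof uses a linking lemma of Robertson and Seymour [25]. The new ingredients are Lemma 3.4 and the block phases of the decomposition.

### 1.3 Paper Structure

Section 2 fixes definitions. Section 3 proves Theorem 1.1. Section 4 derives the max-flow min-cut theorems. Section 5 describes classes of instances to which the results apply, and Section 6 lists open problems.

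## 2 Preliminaries

### 2.1 Problem Definition

A *signed graph* $G=(V,E^{\langle+\rangle},E^{\langle-\rangle})$ has no loops, and at most one edge of each label between two vertices. Each edge $e$ has a weight $c_e\ge0$. A *clustering* is a partition of $V$. Its cost is the weight of the positive edges between clusters plus the weight of the negative edges inside clusters. Following [11], an *erroneous cycle* is a cycle with exactly one negative edge.

When we contract a positive edge, we discard loops and duplicate edges. Labels are never switched. Thus $G$ has a $K_t^\pm$ minor exactly when it has $t$ disjoint sets, each connected by positive edges, with edges of both labels between every two. Taking a minor cannot increase $h$.

### 2.2 Notation

Let $G^{\langle+\rangle}=(V,E^{\langle+\rangle})$. Unless we say otherwise, paths, neighbors, connectivity and blocks refer to $G^{\langle+\rangle}$. For $Y\subseteq V$, let $N(Y)$ be the set of vertices outside $Y$ with a neighbor in $Y$. The function $|N(\cdot)|$ is submodular:
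$$|N(Y\cap Y')|+|N(Y\cup Y')|\le |N(Y)|+|N(Y')|.$$
A *clique model* of size $r$ consists of $r$ disjoint, connected, pairwise adjacent vertex sets, called *branch sets*.

Given nonnegative lengths on the positive edges, $d$ is the shortest-path distance and $B(v,\rho)=\{u:d(u,v)\le\rho\}$. Diameters are measured in $d$. A clustering *splits* a set if no cluster contains the whole set.

## 3 $O(\log h)$ Approximation

We read a fractional solution as a length function. From these lengths we build a tree of connected vertex sets, then a partition in which every small ball meets few parts, and finally a random clustering.

### 3.1 Linear-Programming Formulation

The relaxation of [7, 11] has a variable $x_{uv}$ for each unordered pair of vertices:
$$\begin{array}{ll}\text{minimize}&\displaystyle\sum_{e\in E^{\langle+\rangle}}c_ex_e+\sum_{e\in E^{\langle-\rangle}}c_e(1-x_e)\\[2mm] \text{subject to}&x_{uv}\in[0,1],\qquad x_{uv}+x_{vz}\ge x_{uz}.\end{array}$$

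**Theorem 3.1** *Every signed graph $G$ has weights for which the integrality gap is $\Omega(\log h(G))$.*

**Proof:** The gap is at least 1 (we read $0/0$ as 1), so assume that $h$ is large. There is an instance $I$ on at most $h-1$ vertices with gap $\Omega(\log h)$ [11, Theorem 3.1]. Identify its vertices with branch sets of a $K_{h-1}^\pm$ minor of $G$.

For each edge of $I$, put its weight on one edge of the same label between the corresponding branch sets. Give the edges of a positive spanning tree of each branch set a weight exceeding the optimum of $I$. Give all other edges weight zero.

A clustering of $G$ either cuts a tree edge or induces a clustering of $I$ of equal cost. So the integral optimum does not decrease. Now map each branch set to its vertex of $I$, and map the other vertices arbitrarily. A fractional solution of $I$ pulls back along this map to one of equal cost. $\square$

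The upper bound, and all results of Section 4, come from the following theorem.

**Theorem 3.2** *Let the positive edges of $G$ have lengths such that $d(u,v)>13$ for every negative edge $uv$. In polynomial time one can sample a clustering that has no negative edge inside a cluster, and that splits each set $S\subseteq V$ with probability at most $\beta\operatorname{diam}(S)$, where $\beta=O(\log h(G))$.*

We prove it in Sections 3.2–3.5. Components of $G^{\langle+\rangle}$ can be treated separately, so assume that $G^{\langle+\rangle}$ is connected. Fix $t\ge2$ and put
$$r=t^4,\qquad w=3r.$$
The construction will either succeed with $\beta=O(\log t)$ or report, correctly, that $G$ has a $K_t^\pm$ minor. We try $t=2,3,\ldots$ in turn, so the first success has $t\le h(G)$.

### 3.2 Negative Edges near a Clique Minor

Fix a clique model of size $r$. Call a vertex set *large* if it contains a branch set. Call $X\subseteq V$ *linked* if $|N(Y)|\ge|X|$ for every large set $Y$ disjoint from $X$. We use the following known lemma.

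**Lemma 3.3** ([25, Section 5]; see also [16]) *If $X$ is linked and $r\ge2|X|$, then there is a clique model of size $|X|$ with exactly one vertex of $X$ in each branch set.*

Let $U$ be a block of $G^{\langle+\rangle}-Z$, for some $Z\subseteq V$. Each component of $G^{\langle+\rangle}-Z-U$ has at most one neighbor in $U$. Hence, if a vertex $v$ can reach $U$ in $G^{\langle+\rangle}-Z$, all paths by which it does so first meet $U$ in the same vertex. We call this vertex the *gate* of $v$.

**Lemma 3.4** *Given a clique model of size $r$, one can in polynomial time either report that $G$ has a $K_t^\pm$ minor, or find a set $Z$ with $|Z|\le r-3$ and a block $U$ of $G^{\langle+\rangle}-Z$ such that:*

*(a) $U$ meets every branch set that avoids $Z$;*

*(b) if both ends of a negative edge can reach $U$ in $G^{\langle+\rangle}-Z$, then they have the same gate.*

**Proof:** A large set $Y$ contains every branch set that avoids $N(Y)$, because branch sets are connected and pairwise adjacent. So if $Y$ and $Y'$ are large and $|N(Y)|+|N(Y')|<r$, then $Y\cap Y'$ is large. All the sets that we intersect below have fewer than $t^2$ neighbors, so this applies to them.

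Start with $X=\emptyset$, which is linked. Repeatedly add to $X$ both ends of a negative edge disjoint from $X$, as long as $X$ stays linked.

Suppose that this collects $\binom t2$ edges. Index them by the pairs $\{i,j\}\subseteq\{1,\ldots,t\}$, and call their ends $v_{ij}$ and $v_{ji}$. Lemma 3.3 gives a clique model with branch sets $M_{ij}\ni v_{ij}$. The $t$ sets $\bigcup_{j\ne i}M_{ij}$ then form a $K_t^\pm$ minor, and we report this.

Otherwise the process stops with $m=|X|\le t(t-1)-2$. The set $V\setminus X$ is large and has at most $m$ neighbors. Let $Y_0$ be an inclusion-minimal large set that is disjoint from $X$ and has at most $m$ neighbors. Since $X$ is linked, $|N(Y_0)|=m$. By minimality,
$$|N(Y)|\ge m+1\quad\text{for every large }Y\subsetneq Y_0.\tag{1}$$

Let $g$ be a negative edge with both ends in $Y_0$. As $X\cup g$ is not linked, some large set $Y'$ avoids $X\cup g$ and has at most $m+1$ neighbors. As $X$ is linked, $|N(Y'\cup Y_0)|\ge m$. Submodularity gives $|N(Y'\cap Y_0)|\le m+1$. We may therefore choose an inclusion-minimal large set $Y_g\subseteq Y_0\setminus g$ with $|N(Y_g)|\le m+1$.

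Call $Y_g$ *exceptional* if $N(Y_0)\not\subseteq N(Y_g)$. We claim that there are at most $m$ distinct exceptional sets. Suppose that $z\in N(Y_0)$ lies in neither $N(Y_g)$ nor $N(Y_{g'})$. Then $Y_g\cup Y_{g'}\subsetneq Y_0$. By (1) and submodularity, $|N(Y_g\cap Y_{g'})|\le m+1$, and minimality forces $Y_g=Y_{g'}$. So each $z\in N(Y_0)$ accounts for at most one exceptional set, which proves the claim.

Let $Z$ be the union of $N(Y_0)$ and the neighborhoods of the exceptional sets. Then $|Z|\le m(m+2)\le r-3$. For every $g$ as above, exceptional or not,
$$|N(Y_g)\setminus Z|\le1.\tag{2}$$

At least three branch sets avoid $Z$. Each defines a subtree of the block-cut forest of $G^{\langle+\rangle}-Z$, formed by the blocks that it meets and the cut vertices that it contains. These subtrees intersect pairwise, so they have a common node. The branch sets are disjoint, so this node is a block $U$. This gives (a). Since $|U|\ge3$, the block is 2-connected.

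For (b), let both ends of a negative edge $g$ lie in the component of $G^{\langle+\rangle}-Z$ containing $U$. That component contains a branch set and avoids $N(Y_0)$, so it lies in $Y_0$. Thus $Y_g$ is defined, and by (2) there is a vertex $y$ with $N(Y_g)\subseteq Z\cup\{y\}$.

The set $U\setminus\{y\}$ is connected, avoids $N(Y_g)$, and meets a branch set that avoids $Z\cup\{y\}$. Hence $U\setminus\{y\}\subseteq Y_g$. If the ends of $g$ had different gates, they would have disjoint paths to $U$ in $G^{\langle+\rangle}-Z$. One of these paths would avoid $y$, and so would lie in $Y_g$. This contradicts $g\cap Y_g=\emptyset$.

It remains to bound the running time. For any $A\subseteq V$, we can minimize $|N(Y)|$ over large $Y\subseteq A$ with one minimum vertex cut computation per branch set contained in $A$. This tests whether a set is linked. It also finds the minimal sets $Y_0$ and $Y_g$, by trying to exclude one vertex at a time. $\square$

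### 3.3 Decomposing the Graph

**Supernodes.** We partition $V$ into connected sets called *supernodes*. A supernode is created with an initial vertex set, its *skeleton*, and may grow later. A *region* is a component of the graph induced by the unassigned vertices. A supernode *touches* a region if it has a neighbor there.

Each step acts on one region, after which the components of what is left are processed independently. The sequence of steps leading to a region is its *branch*. A supernode created on the branch is *lost* if it does not touch the region.

A region inherits two records from its branch. One says which lost supernodes have been *buffered*. The other gives the current *phase*, which is either a path phase or a block phase. We begin with the region $V$ in a path phase.

**Algorithm Decompose.** Apply to a region $C$ the first rule that fits.

1. If a lost supernode $\xi$ is not yet buffered, consider the supernodes that touch $C$ and were created after $\xi$. Take all vertices of $C$ reachable from one of them by a path of length at most $1/w$ that lies in $C$ except for its first vertex. Add these vertices to those supernodes along a shortest-path forest. Mark $\xi$ as buffered.
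2. In a path phase:
   - (a) If $r$ supernodes created in this phase touch $C$, apply Lemma 3.4 to their current vertex sets. Begin a block phase with the resulting $Z$ and $U$.
   - (b) Otherwise pick $a\in C$. For each supernode touching $C$, take a shortest path in $G^{\langle+\rangle}[C]$ from $a$ to a neighbor of that supernode. Create a *thin* supernode whose skeleton consists of $a$ and these paths.
3. In a block phase:
   - (a) If $C$ meets $Z$, create a *thin* supernode whose skeleton is one vertex of $C\cap Z$.
   - (b) Otherwise, if $C$ meets $U$, create a *thick* supernode with skeleton $C\cap U$.
   - (c) Otherwise begin a new path phase.

Two facts follow by induction on the steps. First, the vertices of $N(C)$ were assigned on the branch of $C$, and the supernodes touching $C$ were created on it. Second, an existing supernode that does not touch $C$ never enters $C$ or touches a subregion of $C$.

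In particular, suppose that two supernodes touch $C$ and that the later one was created by rule 2(b). The earlier one touched the region at that time, so the two are adjacent. Thus the sets in rule 2(a) form a clique model.

The skeleton in rule 3(b) is connected, because a path in $G^{\langle+\rangle}-Z$ between two vertices of $U$ stays in $U$. Each branch has $O(n)$ steps, so the algorithm takes polynomial time.

**Lemma 3.5** *Fewer than $w$ supernodes touch any region.*

**Proof:** We show that at most $r-2$ supernodes touch the region when a path phase begins. This suffices: the path phase contributes at most $r$ more touching supernodes, and the following block phase creates at most $|Z|+1\le r-2$ on any branch.

The claim is clear for the first phase. Suppose that rule 3(c) is applied to $C$. Then $C$ lies in a component $Q$ of $G^{\langle+\rangle}-Z-U$, and $|Z\cup N(Q)|\le r-2$. Some branch set $M$ of the model that began the block phase avoids $Z\cup N(Q)$. This set is connected and meets $U$, so it also avoids $Q$.

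No supernode $\xi$ touching $C$ is contained in $Q$. Indeed, if $\xi$ was created in the block phase, it meets $Z\cup U$. Otherwise it touched the region when the block phase began, so it contains $M$ or has a neighbor in $M$.

Since $\xi$ is connected and touches $C\subseteq Q$, it must meet $N(Q)$. Supernodes are disjoint, so at most $|N(Q)|\le r-2$ of them touch $C$. $\square$

**The tree of supernodes.** The parent of a supernode is the previous supernode created on its branch. We count a supernode among its own ancestors and descendants. Let $C_\eta$ be the region in which $\eta$ was created. Let $\operatorname{Bag}(\eta)$ consist of $\eta$ and the supernodes that touched $C_\eta$ at that time.

From now on, supernodes denote their final vertex sets. Let $\operatorname{dom}(\eta)$ be the union of the descendants of $\eta$, so that $\operatorname{dom}(\eta)\subseteq C_\eta$. Let $d_\eta$ denote distance in $G^{\langle+\rangle}[\operatorname{dom}(\eta)]$.

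**Lemma 3.6** *For every supernode $\eta$:*

*(D1) $\operatorname{Bag}(\eta)$ consists of at most $w$ ancestors of $\eta$. Each $\xi\in\operatorname{Bag}(\eta)$ is in the bag of every supernode on the tree path from $\xi$ to $\eta$.*

*(D2) Every vertex of $N(\operatorname{dom}(\eta))$ lies in a member of $\operatorname{Bag}(\eta)$.*

*(D3) If an ancestor $\xi$ of $\eta$ is not in $\operatorname{Bag}(\eta)$, then $d_\xi(\xi,\operatorname{dom}(\eta))>1/w$.*

*(D4) Every vertex of $\eta$ is within $d_\eta$-distance 1 of the skeleton of $\eta$.*

**Proof:** (D1) follows from Lemma 3.5 and the two facts above.

For (D2), a vertex of $N(\operatorname{dom}(\eta))$ either lies in $N(C_\eta)$, or lies in $C_\eta$ and was absorbed by a supernode older than $\eta$. In both cases its supernode touched $C_\eta$.

For (D3), $\xi$ was lost when $\eta$ was created. Since rule 1 has priority, $\xi$ was buffered at some earlier region $C\supseteq C_\eta$. Take a path in $\operatorname{dom}(\xi)$ from $\xi$ to $\operatorname{dom}(\eta)$. It starts outside $C$; let $p$ be its last vertex outside $C$. The supernode containing $p$ touched $C$, so it is not $\xi$. As $p\in\operatorname{dom}(\xi)$, that supernode was created after $\xi$, and it took part in the buffering step. The end of the path was not absorbed in that step. So the part of the path from $p$ onward has length more than $1/w$.

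For (D4), all lost supernodes had been buffered when $\eta$ was created. On any one branch, $\eta$ therefore grows at most once for each other member of $\operatorname{Bag}(\eta)$. Each growth step extends $\eta$ by paths of length at most $1/w$, which start at vertices assigned earlier on the same branch. There are fewer than $w$ such steps. $\square$

We will use (D2) in the following form.

> $(\ast)$ Let $\xi_0$ be an ancestor of $\sigma$, and let a walk in $\operatorname{dom}(\xi_0)$ start outside $\operatorname{dom}(\sigma)$ and end inside it. Then its last vertex outside $\operatorname{dom}(\sigma)$ lies in some $\xi\in\operatorname{Bag}(\sigma)$ on the tree path from $\xi_0$ to $\sigma$. From that vertex on, the walk stays in $\operatorname{dom}(\xi)$.

### 3.4 A Sparse Partition

A vertex can be close to very many supernodes. Following [10], we choose among them in rounds, so that nearby vertices make few different choices.

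**Lemma 3.7** *In polynomial time one can partition $V$ so that:*

*(P1) no negative edge has both ends within distance 1 of the same part;*

*(P2) every ball of radius 1 meets at most $s=O(w^4)$ parts.*

**Proof:** We define the partition and then check the two properties.

*Rounds.* Let $F_1$ be the tree of supernodes. In round $i$, process each component $T$ of the forest $F_i$ from the top down. Write $b_T(\sigma)=\operatorname{Bag}(\sigma)\cap T$. *Select* $\sigma$ if $b_T(\sigma)$ is disjoint from $b_T(\sigma')$ for every selected proper ancestor $\sigma'$ in $T$. Delete the selected supernodes to obtain $F_{i+1}$.

If $\sigma$ is not selected, then $b_T(\sigma)$ contains an ancestor of some selected $\sigma'$ above $\sigma$. That member is not in the component of $\sigma$ in $F_{i+1}$. So $|b_T(\sigma)|$ drops in every round, and every supernode is selected within $w$ rounds.

*Centers.* For $v\in V$, let $\eta(v)$ be a supernode of least depth that meets $B(v,2)$. The ball is connected, so (D2) gives
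$$B(v,2)\subseteq\operatorname{dom}(\eta(v)).\tag{3}$$
The vertex $v$ *settles* in the first round $i$ in which the component $T$ of $F_i$ containing $\eta(v)$ has a selected ancestor $\sigma$ of $\eta(v)$ and a supernode $\xi\in b_T(\sigma)$ with $d_\xi(\xi,v)\le4$. Fix one such pair. Call $\sigma$ the *witness* of $v$ and $\xi$ its *center*. The vertex settles at the latest when $\eta(v)$ is selected, since we can then take $\sigma=\xi=\eta(v)$.

*Parts.* The skeleton of a thin supernode $\xi$ is a union of at most $w$ paths that are shortest in $C_\xi$, and hence in $\operatorname{dom}(\xi)$. Divide each path into *segments* according to the integer part of the distance from its first vertex.

By (D4), every vertex is within $d_\xi$-distance 5 of the skeleton of its center $\xi$. If $\xi$ is thin, the vertex picks a segment within that distance. A part consists of all vertices with a given thick center, or of all vertices with a given thin center and segment.

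*Property (P1).* A part with a thin center has diameter at most 11. Two vertices within distance 1 of it are at most 13 apart, so they are not the ends of a negative edge.

Now let the center $\xi$ be thick, and let $Z$ and $U$ be the sets used to create it. By (3), a vertex within distance 1 of the part is within $d_\xi$-distance 6 of the skeleton. The skeleton lies in $U$, and $\operatorname{dom}(\xi)$ avoids $Z$. So the vertex is within distance 6 of its gate. If both ends of a negative edge were such vertices, Lemma 3.4(b) would put them at distance at most 12, a contradiction.

*Property (P2).* Fix $u\in V$. By (3), for every $v\in B(u,1)$ the supernode $\eta(v)$ is an ancestor of the supernode containing $u$. Let $V_i$ be the set of vertices of $B(u,1)$ that have not settled before round $i$.

We claim that the supernodes $\eta(v)$, for $v\in V_i$, lie in a single component of $F_i$. This holds for $i=1$. Suppose that it holds for $i$, with component $T$, but fails for $v,v'\in V_{i+1}$, where $\eta(v)$ is above $\eta(v')$. Then some $\sigma$ selected in round $i$ lies strictly between these two supernodes.

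Follow shortest paths from $\eta(v)$ to $v$, then to $u$, then to $v'$. This walk has length at most 4 and lies in $B(v,2)\subseteq\operatorname{dom}(\eta(v))$. It starts outside $\operatorname{dom}(\sigma)$ and ends inside it. By $(\ast)$, some $\xi\in b_T(\sigma)$ has $d_\xi(\xi,v')\le4$. So $v'$ settles by round $i$, a contradiction. This proves the claim.

Now fix a round $i$, and let $T$ be the component given by the claim. Let $\sigma_1,\ldots,\sigma_q$ be the distinct witnesses of the vertices of $B(u,1)$ that settle in this round. They are ancestors of the supernode containing $u$, and we list them from the top down. By the selection rule, the sets $b_T(\sigma_j)$ are pairwise disjoint.

By (3), some $\xi_1\in b_T(\sigma_1)$ has a path to $u$ in $\operatorname{dom}(\xi_1)$ of length at most 5. For $j\ge2$, let $p_j$ be the last vertex of this path outside $\operatorname{dom}(\sigma_j)$. These vertices occur in order along the path. By $(\ast)$, $p_j$ lies in some $\xi_j\in b_T(\sigma_j)$, and the path stays in $\operatorname{dom}(\xi_j)$ from $p_j$ on.

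Let $2\le j\le q-2$. By disjointness, neither $\xi_j$ nor $\xi_{j+2}$ is in $\operatorname{Bag}(\sigma_{j+1})$. By (D1), $\xi_{j+2}$ must then be a descendant of $\sigma_{j+1}$, so $p_{j+2}\in\operatorname{dom}(\sigma_{j+1})$. By (D3), applied to $\xi_j$ and $\sigma_{j+1}$, the subpath from $p_j$ to $p_{j+2}$ has length more than $1/w$. Hence $q=O(w)$.

There are at most $w$ rounds, $O(w)$ witnesses per round, and at most $w$ centers per witness. So the vertices of $B(u,1)$ have $O(w^3)$ centers in all. For a thin center $\xi$, every segment that they pick is within $d_\xi$-distance 6 of $u$. A shortest path has only $O(1)$ such segments, so $\xi$ contributes $O(w)$ parts. $\square$

### 3.5 Rounding

Let $P_1,P_2,\ldots$ be the parts given by Lemma 3.7. Put $\lambda=\ln(s+1)=O(\log t)$, and define
$$a_j(v)=\exp\big(\lambda\max\{0,\,1-2d(v,P_j)\}\big)-1.$$

**Algorithm Round**

1. For each part $P_j$, draw an independent exponential variable $\tau_j$ of mean 1.
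2. Put each vertex $v$ in the cluster $j$ that minimizes $\tau_j/a_j(v)$, among those with $a_j(v)>0$.

**Proof of Theorem 3.2:** Cluster $j$ lies within distance $1/2$ of $P_j$. By (P1), it contains no negative edge.

We show that a nonempty set $S$ of diameter $\delta$ is split with probability at most $4\lambda\delta$. This is trivial for $\delta>1/2$, so assume $\delta\le1/2$. Let $a_j^-$ and $a_j^+$ be the minimum and maximum of $a_j$ on $S$, and let $H=\sum_ja_j^+$. A vertex of $P_j$ has $a_j=s$, so $H\ge s$. A part with $a_j^+>0$ meets the unit ball around any fixed vertex of $S$, so by (P2) there are at most $s$ such parts.

All of $S$ joins cluster $j$ if $\tau_j/a_j^-<\tau_i/a_i^+$ for every $i\ne j$. This event has probability
$$\frac{a_j^-}{a_j^-+\sum_{i\ne j}a_i^+}\ge\frac{a_j^-}{H},$$
and the events for different $j$ are disjoint. Moreover $a_j^-+1\ge e^{-2\lambda\delta}(a_j^++1)$, which gives $a_j^+-a_j^-\le2\lambda\delta(a_j^++1)$. Therefore
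$$\Pr[S\text{ is split}]\le\frac1H\sum_{j:\,a_j^+>0}(a_j^+-a_j^-)\le\frac{2\lambda\delta(H+s)}H\le4\lambda\delta.\qquad\square$$

To finish the proof of Theorem 1.1, let $x$ be an optimal fractional solution. Give each positive edge $e$ length $26x_e$, and delete the negative edges with $x_e\le1/2$. This does not increase $h$. By the triangle inequality, the ends of each remaining negative edge are more than 13 apart. We output the clustering given by Theorem 3.2.

**Positive edges.** A positive edge $e$ is cut with probability at most $26\beta x_e$.

**Negative edges.** Only a deleted negative edge can lie inside a cluster, and such an edge has $c_e\le2c_e(1-x_e)$.

**Overall approximation.** The expected cost is at most
$$26\beta\sum_{e\in E^{\langle+\rangle}}c_ex_e+2\sum_{e\in E^{\langle-\rangle}}c_e(1-x_e),$$
which is $O(\log h(G))$ times the value of $x$. Together with Theorem 3.1, this proves Theorem 1.1.

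## 4 Relation to Multicut and Sparsest Cut

A multicommodity instance defines a signed graph $G$, in which supply edges are positive and demand pairs are negative.

### 4.1 Edge and Vertex Multicut

A *multicut* is a set of supply edges whose removal separates every demand pair. Its fractional relaxation is dual to maximum multicommodity flow.

**Theorem 4.1** *For all capacities, the minimum multicut is at most $O(\log h(G))$ times the maximum multicommodity flow. For some capacities and some subset of the demands, the ratio is $\Omega(\log h(G))$.*

**Proof:** An optimal fractional multicut puts every demand pair at distance at least 1. Multiply its lengths by 14 and apply Theorem 3.2.

For the lower bound, take the expander instance of [14] on at most $h-1$ vertices. Plant it in a $K_{h-1}^\pm$ minor as in Theorem 3.1, keeping one negative edge for each of its demands. $\square$

In the vertex version, we delete a minimum-weight set of vertices meeting all erroneous cycles. The relaxation has variables $x_v\ge0$ that sum to at least 1 on every such cycle.

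**Theorem 4.2** *This relaxation can be rounded in randomized polynomial time with expected loss $O(\log h(G))$.*

**Proof:** Delete every vertex with $x_v\ge1/2$, at cost at most twice the fractional value. Subdivide each remaining positive edge once, and give the half incident to an original vertex $v$ length $13x_v$. A path $P$ between the ends $u,u'$ of a negative edge now has length
$$26\sum_{v\in P}x_v-13(x_u+x_{u'})>13,$$
where the sum is over original vertices.

Subdividing does not increase $h$. Indeed, every branch set of a $K_t^\pm$ minor contains an original vertex, and restricting the branch sets to original vertices gives the same minor in $G$.

Apply Theorem 3.2. Delete an original vertex $v$ if the set formed by $v$ and its neighbors in the subdivided graph is split. This has probability at most $26\beta x_v$. Two surviving vertices joined by a positive edge are in the same cluster, so no erroneous cycle survives. $\square$

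### 4.2 Concurrent Flow

Now give the $k\ge2$ negative edges demand values. The *sparsity* of a cut is the capacity crossing it divided by the demand crossing it. The *flow-cut gap* is the minimum sparsity divided by the largest multiple of the demands that can be routed simultaneously.

**Theorem 4.3** *For all capacities and demand values, the flow-cut gap is $O(\sqrt{\log h(G)\log k})$.*

We adapt measured descent [19], together with Bourgain's embedding [5]. The point to check is that our partitions suffice, although their clusters have no diameter bound.

**Proof:** We may assume that $G^{\langle+\rangle}$ is connected. By [3, 21], the gap is at most $\gamma$ if, for all lengths on the supply edges, there is a 1-Lipschitz map of $(V,d)$ into $L_1$ that contracts each demand pair by a factor of at most $\gamma$. Hilbert space embeds isometrically in $L_1$, so we may map into Hilbert space.

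For each integer $j$, keep only the negative edges whose ends are more than $2^j$ apart, multiply the lengths by $13/2^j$, and apply Theorem 3.2. This gives a random clustering $\mathcal S_j$ that separates these pairs. It splits a set of diameter $\delta$ with probability at most $\alpha\delta/2^j$, where $\alpha=13\beta\ge1$. Toss an independent fair coin for each cluster of each $\mathcal S_j$.

Let $A$ be the set of ends of negative edges. For each integer $i$ with $0\le i\le\log_2|A|$, let $R_i(z)$ be the least radius at which the ball around $z$ contains at least $2^i$ vertices of $A$. The function $R_i$ is 1-Lipschitz. Define two random sets:

- $A_i$ contains each vertex of $A$ independently with probability $2^{-i}$.
- $W_i$ contains $z$ if $R_i(z)=0$, or if the cluster of $z$ in $\mathcal S_{\lfloor\log_2R_i(z)\rfloor}$ shows heads.

Let $\Phi(z)$ be the vector of all the distances $d(z,A_i)$ and $d(z,W_i)$, with $d(z,\emptyset)=\operatorname{diam}(V)$. We view this random vector as a point of Hilbert space, whose squared norm is the expected sum of squares. Then $\Phi$ is $O(\sqrt{\log k})$-Lipschitz. It remains to show that a negative edge $uv$ with $D=d(u,v)>0$ satisfies
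$$\|\Phi(u)-\Phi(v)\|^2=\Omega(D^2/\alpha).\tag{4}$$

Put $\rho_i=\max\{R_i(u),R_i(v)\}$. This sequence is nondecreasing and starts at 0. Its last term is at least $D/2$, because two balls that each contain more than half of $A$ intersect. Let $J=\{i:D/8\le\rho_i\le D/4\}$.

*Case $|J|\le\alpha$.* Let $\rho_i'=\min\{\rho_i,D/4\}$, and suppose that $\rho'_i>\rho'_{i-1}$. One end of the edge has fewer than $2^i$ vertices of $A$ at distance less than $\rho_i'$. The other has at least $2^{i-1}$ at distance at most $\rho'_{i-1}$. These two sets are disjoint, so with constant probability $A_i$ misses the first and meets the second. In that event $|d(u,A_i)-d(v,A_i)|\ge\rho'_i-\rho'_{i-1}$.

The sequence $\rho'_i$ climbs from below $D/8$ to $D/4$ in at most $|J|+1$ steps. By Cauchy–Schwarz, its squared increments sum to at least $(D/8)^2/(\alpha+1)$. This gives (4).

*Case $|J|>\alpha$.* Fix $i\in J$, and say $R_i(u)=\rho_i$. Let $\delta=D/(256\alpha)$. On $B(u,\delta)$, the index $j=\lfloor\log_2R_i\rfloor$ takes at most two values, and each satisfies $D/32<2^j<D$. Each corresponding $\mathcal S_j$ separates $u$ from $v$, and splits the ball with probability at most $1/4$.

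So with probability at least $1/2$, neither clustering splits the ball. Membership of the ball in $W_i$ is then decided by at most two coins, and neither of them decides the membership of $v$. Hence, with probability at least $1/16$, the set $W_i$ contains $v$ and misses the ball. Each $i\in J$ thus contributes at least $\delta^2/16$ to the left side of (4). Summing over $J$ gives (4). $\square$

### 4.3 Remarks

The lower bound in Theorem 4.1 has to allow dropping demands. If all pairs of terminals are demands, we have multiway cut, whose gap is at most 2 while $h$ can be large. In correlation clustering, dropping a demand just means giving a negative edge weight zero. This is why the characterization takes its simplest form there.

Our lower bounds concern the linear program. They do not show that $\log h$ is a computational barrier, and we do not improve on $O(\log n)$ when $h=n^{\Omega(1)}$.

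## 5 Use of Signed Minors

We describe three situations in which $h$ is small, although the positive graph may have large clique minors and the negative edges may be numerous.

### 5.1 When Any One Pattern Is Excluded

**Corollary 5.1** *Let $\mathcal G$ be a minor-closed class of signed graphs. Either $\mathcal G$ contains every signed graph, or weighted correlation clustering on $\mathcal G$ has bounded integrality gap and a constant-factor approximation.*

**Proof:** Every signed graph on at most $t$ vertices is a subgraph of $K_t^\pm$. If $\mathcal G$ omits such a graph, for some $t\ge2$, then $h\le t$ throughout $\mathcal G$. $\square$

In the first case, no constant factor is achievable under the Unique Games Conjecture unless P = NP [8]. Under these assumptions, the corollary identifies exactly the minor-closed classes that admit a constant-factor approximation.

### 5.2 When Few Erroneous Cycles Are Disjoint

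**Corollary 5.2** *If $G$ has at most $\nu$ vertex-disjoint erroneous cycles, then the approximation ratio is $O(\log(\nu+2))$ for all weights.*

**Proof:** The union of any two branch sets of a $K_t^\pm$ minor contains an erroneous cycle. Hence $h\le2\nu+2$. $\square$

### 5.3 When the Instance Mixes Easy Pieces

Deleting a vertex lowers $h$ by at most one. Also, every $K_t^\pm$ minor can be found within a single block of the underlying unsigned graph, by the block-cut argument in Lemma 3.4.

Suppose, then, that deleting $f$ vertices leaves a graph in which each such block has no erroneous cycle, or has a planar positive graph, or has at most $f$ negative edges. The approximation ratio is $O(\log(f+2))$. The algorithm does not need to find the deleted vertices or recognize the types of the blocks.

## 6 Conclusion

We showed that the worst integrality gap of correlation clustering on a signed graph is, up to a constant factor, the logarithm of the size of its largest $K_t^\pm$ minor, and that this bound is achieved in polynomial time.

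Several questions remain. The first is whether the flow-cut gap is bounded by a function of $h$ alone. This would extend to supply-demand pairs the corresponding statement for minor-free supply graphs. The second concerns constants: our bound on the number of parts meeting a ball is $O(h^{16})$, and a better exponent would improve the leading constant in Theorem 1.1. Finally, complete graphs with unit weights have constant gap [7] even when $h$ is large. It would be interesting to find a parameter that also explains the gap when the weights are restricted.
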